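# The Faulty GPS Problem with Memory: Logarithmic Delay in Networks of Slow Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In Alpern's Faulty GPS Problem each branch node of a network carries a pointer toward a home node $H$. The pointer is correct only with probability $p$, and a wrong pointer stays wrong. We ask how much time these errors must cost a searcher who has memory. We assume bounded degrees, arc lengths in a fixed range $[1,\Lambda]$, and ties between shortest paths broken by a fixed order of the arcs.

Suppose the network has subexponential growth and the pointers have any fixed nonzero bias. We show that a searcher who knows the network and $p$, but not $H$, arrives in expected time at most $D+K\ln N$. Here $D$ is the distance to $H$, and $N$ counts the nodes within that distance of the start. Under polynomial growth the delay is $O(\log D)$, an order that cannot be improved in general. Without a map the searcher still arrives in expected time $O(D)$.

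Subexponential growth is exactly the condition under which arbitrarily weak pointers allow time $D+o(D)$. For a family of growth rate $h$ that is closed under taking connected subnetworks, the bias needed for linear time has order $\sqrt h$. In a variant with a pointer at the middle of each arc and random tie-breaking, small electrical resistance can replace slow growth in the linear bound.

## 1 Introduction

Alpern (2021) studies a driver who must get from a node $I$ to a home node $H$ of a network $Q$ with the help of a faulty Satnav (GPS). Each branch node displays one arc. With probability $p$, the *reliability*, this arc starts a shortest path to $H$, and otherwise it is one of the other arcs at random. The errors are permanent, so nothing is learned by consulting a node twice. Alpern's driver has no memory and obeys each pointer with an optimized trust probability. On the line this gives linear time for every $p\ne1/2$, although at $p=3/4$ a long journey takes about $13.9$ times its length. Alpern sets aside the driver who remembers what he has seen, and proposes more capable agents for future work. We ask how much delay is forced by the errors themselves, and how weak a Satnav can be while remaining useful.

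The answer depends on the growth of the network. Suppose degrees are bounded, arc lengths lie in a fixed range, and ties are broken by a fixed order of the arcs. Suppose also that the number of nodes in a ball grows subexponentially with its radius, uniformly in its center. Let $p$ differ from the reliability of a random guess at every branch node; any $p>1/2$ will do. Our main result, Theorem 11, gives a strategy for a searcher with a map, who does not know $H$, with expected time

$$T(I,H)\le D+K\ln N. \tag{1}$$

Here $D$ is the distance from $I$ to $H$, and $N$ is the number of nodes within distance $D$ of $I$. The constant $K$ does not depend on $I$ or $H$. In a street grid, a fixed fraction of the pointers along the way are wrong, yet together they cost only $O(\log D)$. Theorem 12 shows that every network of exponential growth, by contrast, forces a delay proportional to distance once the pointers are weak enough.

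Section 2 gives the model, and Section 3 gives examples that limit what any searcher can do. Section 4 splits one pointer into two independent weaker ones. Section 5 uses one of these for a local test, called a probe. Section 6 combines probes with a weighted vote over the possible homes, which uses the other. Section 7 proves (1), a linear bound for a searcher without a map, and the characterization by growth. Section 8 treats networks with pointers at the midpoints of arcs, where cycles can give linear time at every $p\ne1/2$ despite exponential growth. Section 9 concludes.

Permanently faulty pointers were introduced by Fonio et al (2016) as a model of ant navigation. They obtained linear time on grids when the pointers are sufficiently reliable. The closest work on searchers with memory is by Boczkowski, Feige, Korman and Rodeh (2021). On trees of maximum degree $\Delta$ they found a transition at an error rate of roughly $1/\sqrt\Delta$, from expected time $O(D\sqrt\Delta)$ to exponential time in the worst case. Alpern and Broom (2026) treat competing searchers on a star. Hanusse, Kranakis and Krizanc (2004) and Banerjee et al (2023) allow adversarial errors, with bounds that depend on the total number of errors. We know of no earlier bound giving sublinear delay on a general class of networks when a fixed fraction of the pointers is permanently wrong.

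Several of our tools come from elsewhere. The weighted vote is a Bayesian form of the halving algorithm (see Littlestone, 1988). Such weights are used for binary search on graphs by Emamjomeh-Zadeh, Kempe and Singhal (2016) and Dereniowski et al (2018), where travel is free and random errors are drawn afresh at each query. The splitting is a version of the cloning used in average-case reductions (see Brennan and Bresler, 2019). Scanning paths for a weak signal is studied by Arias-Castro et al (2008), and the contest between growth and signal is familiar from sequential decoding (Jacobs and Berlekamp, 1967). The electrical estimator of Section 8 is the least squares estimator of Karp et al (2004); see also Abbe et al (2017). The new step is to show that the whole cost of revisiting permanent errors can be charged to the few mistakes of the vote.

## 2 The Satnav Problem with Memory

The network $Q$ is connected, finite or infinite, with no loops or multiple arcs. Degrees are at most $\Delta$, and the arc lengths $\lambda(e)$ lie in $[1,\Lambda]$. Let $d$ denote distance, and let $B(x,r)$ be the set of nodes within distance $r$ of $x$. For a start $I$ and a home $H\neq I$, write

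$$b(x)=d(x,H),\qquad D=b(I),\qquad N=|B(I,D)|.$$

Alpern generally assumes that shortest paths are unique. We assume less. The arcs at each node $v$ have a fixed order, and for $v\ne H$ the *correct arc* $\sigma_H(v)$ is the first one that starts a shortest path to $H$. Following correct arcs gives the *route* from $v$ to $H$.

**Lemma 1.** *If the route from $x$ to $H$ passes through $y$, then its part up to $y$ is the route from $x$ to $y$.*

**Proof.** Let $v$ precede $y$ on the route. Every arc that starts a shortest path from $v$ to $y$ also starts one to $H$. The arc $\sigma_H(v)$ starts a shortest path to $y$. Hence it is the first such arc, so $\sigma_y(v)=\sigma_H(v)$. ∎

At a node of degree $k$ with correct arc $\theta$, a pointer with *signal* $a$ has the law

$$P^a_\theta(e)=\frac{1-a}{k}+a\,\mathbf 1[e=\theta].$$

For $k\ge2$ we allow $-1/(k-1)\le a\le1$. At a leaf we put $a=1$. Each node $v\ne H$ has a pointer with a signal $a_v$ that does not depend on $H$. The pointers are independent and are drawn only once.

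Alpern's reliability $p$ corresponds to $a=(kp-1)/(k-1)$. We say that the Satnav has *strength* $\delta>0$ if $|a_v|\ge\delta$ for all $v$. A constant reliability has positive strength unless $p=1/k$ for some branch degree $k$. Every $p>1/2$ has strength $2p-1$.

The searcher moves at unit speed, may randomize, and remembers everything. At a node he sees its name, its ordered arcs, its signal and its pointer. He also knows the arc by which he came and its length. He recognizes $H$ only on arrival, so one strategy must serve for all homes. He knows the numerical parameters in the hypotheses of our theorems. A searcher *with a map* also knows $Q$ in advance, including its lengths and orders. The expected time to reach $H$ is denoted $T(I,H)$.

For a family $\mathcal F$ of networks with common $\Delta$ and $\Lambda$, let $V(r)$ be the largest size of a ball of radius $r$ in any member. The *growth rate* of the family is

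$$h=\limsup_{r\to\infty}\frac{\ln V(r)}{r}.$$

Growth is *subexponential* if $h=0$. The family may consist of a single infinite network.

## 3 Examples

We begin with lower bounds. They hold for every strategy, even with a map, and all use one comparison.

Fix a strategy, and let $\mathbb P_H$ be its law when the home is $H$. Let $\mathbb P_0$ be its law when there is no home and the pointers are independent, with laws giving positive probability to every arc. Call $v\ne H$ *telling* if its pointer laws $P$ and $P_0$ in the two cases differ.

**Lemma 2.** *Suppose $\beta\ge1$ and $\sum_eP(e)^2/P_0(e)\le\beta$ at every telling node. Let $\mathcal A$ be an event determined by the walk up to its first arrival at $H$. Suppose that on $\mathcal A$ the walk arrives at $H$ having visited at most $s$ telling nodes. Then*

$$\mathbb P_H(\mathcal A)^2\le\beta^s\,\mathbb P_0(\mathcal A).$$

**Proof.** Take the first $\lfloor s\rfloor$ distinct telling nodes visited before $H$, or all of them if there are fewer. Let $\ell$ be the product of the likelihood ratios $P/P_0$ of their pointers. Under $\mathbb P_0$ each factor has conditional second moment at most $\beta$, so $\mathbb E_0\ell^2\le\beta^s$. Since $\mathbb P_H(\mathcal A)=\mathbb E_0[\ell\mathbf 1_{\mathcal A}]$, the Cauchy–Schwarz inequality gives the result. ∎

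### 3.1 A comb

The comb has spine nodes $0,1,2,\dots$ and a leaf $H_j$ attached to each $j\ge1$. All arcs have length $1$, and $I=0$.

Consider Alpern's driver, with home far along the comb. By Alpern's Bridge Theorem, his time $S(j)$ from $j$ to $j+1$ satisfies $S(j)=1+\mu(3+S(j-1))$, where $\mu$ depends on his trust. For $p=3/4$ the least value of $\mu$ is about $0.737$, so he spends about $12.2$ per unit of distance. Theorem 11 reduces this to $1$, with a logarithmic total delay. The logarithm is necessary.

**Theorem 3.** *For the comb with reliability $p\in(0,1)$ there is $c>0$ with the following property. For all large $n$, every strategy has some $j\le n$ with*

$$T(I,H_j)\ge d(I,H_j)+c\ln n.$$

**Proof.** Suppose the expected delay is at most an integer $R\ge1$ for every $j\le n$. Let $\mathcal A_j$ be the event that $H_j$ is reached by time $d(I,H_j)+2R$. By Markov's inequality, $\mathbb P_{H_j}(\mathcal A_j)\ge1/2$.

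Under $\mathbb P_0$, let every branch pointer aim away from $0$ along the spine, with reliability $p$. Only spine nodes $i\ge j$ can be telling for $H_j$, and $\beta$ depends only on $p$. On $\mathcal A_j$ the walk goes no further than $j+R$ before reaching $H_j$, so Lemma 2 applies with $s=R+1$.

On $\mathcal A_j$, moreover, $H_j$ is among the first $R+1$ of the leaves $H_i$ to be visited. Hence $\sum_j\mathbb P_0(\mathcal A_j)\le R+1$. Summing Lemma 2 over $j$ gives

$$n/4\le(R+1)\beta^{R+1}\le(2\beta)^{R+1}.$$

Thus $R+1\ge\ln(n/4)/\ln(2\beta)$. ∎

### 3.2 Networks with large balls

**Theorem 4.** *Let every branch node have signal $\delta>0$, and let $n=|B(I,r)|\ge2$. For every strategy:*

1. *If $n$ is large enough in terms of $\delta$ and $\Delta$, some $H\in B(I,r)$ has $T(I,H)\ge(\ln n)/(4\Delta\delta^2)$.*
2. *If $Q$ is a tree and $\delta\le1/2$, some $H\in B(I,r)$ has $T(I,H)\ge\frac18(n-1)e^{-3\Delta\delta^2r}$.*

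**Proof.** Let $\mathcal A_H$ be the event that $H$ is reached by time $t$. At most $t$ nodes other than $I$ are reached by then. So for any choice of $\mathbb P_0$, some $H\ne I$ in the ball has $\mathbb P_0(\mathcal A_H)\le t/(n-1)$. If this $H$ has $\mathbb P_H(\mathcal A_H)\le1/2$, then $T(I,H)\ge t/2$.

For part 1, let the pointers be uniform under $\mathbb P_0$. At a node of degree $k$ the sum in Lemma 2 equals $1+(k-1)\delta^2\le e^{\Delta\delta^2}$. Take $s=t=(\ln n)/(2\Delta\delta^2)$. Then $\mathbb P_H(\mathcal A_H)^2\le t\sqrt n/(n-1)$, which is at most $1/4$ for large $n$.

For part 2, let the branch pointers under $\mathbb P_0$ aim at $I$ with signal $\delta$. The pointer at $I$ aims along an arbitrary arc. The telling nodes precede $H$ on its route from $I$, so there are at most $r$ of them. At each, the sum in Lemma 2 is

$$1+\delta^2\left(\frac{k}{1+(k-1)\delta}+\frac{k}{1-\delta}\right)\le1+3k\delta^2\le e^{3\Delta\delta^2}.$$

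Take $s=r$ and $t=\frac14(n-1)e^{-3\Delta\delta^2r}$. ∎

## 4 Splitting a Pointer

Our searcher will use one rule for ordinary driving and another for getting out of trouble. If both used the same pointers, the second rule would tend to be invoked just where those pointers are misleading. We prevent this by making two independent Satnavs out of one.

**Lemma 5.** *From one pointer with signal $a\neq0$ at a node of degree $k$, and without knowing the correct arc, the searcher can generate two independent pointers $Y$ and $Z$ with signals $a/4$ and $a/(4k)$.*

**Proof.** Put $c=a/4$, $c'=a/(4k)$ and $\phi_\theta(e)=k\mathbf 1[e=\theta]-1$. When the correct arc is $\theta$, the desired joint law is

$$G_\theta(y,z)=\frac{(1+c\phi_\theta(y))(1+c'\phi_\theta(z))}{k^2}.$$

Its average over the $k$ arcs $\theta$ is $\bar G(y,z)=(1+cc'\phi_y(z))/k^2$. In particular $|k^2\bar G-1|\le a^2/16$.

On seeing the pointer $e$, the searcher draws $(Y,Z)$ from

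$$\Gamma_e=\frac{G_e-(1-a)\bar G}{a}.$$

The entries of $\Gamma_e$ sum to $1$. If $a>0$ they are nonnegative, because

$$k^2G_e\ge(1-a/4)^2\ge1-a/2\ge(1-a)(1+a^2/16)\ge(1-a)k^2\bar G.$$

If $a<0$, both factors in $k^2G_e$ lie in $[3/4,\,1+|a|/4]$. The entries are again nonnegative, because

$$k^2G_e\le1+\tfrac9{16}|a|\le(1+|a|)(1-a^2/16)\le(1-a)k^2\bar G.$$

Finally, $\sum_eP^a_\theta(e)G_e=(1-a)\bar G+aG_\theta$. So the law of $(Y,Z)$ is $\sum_eP^a_\theta(e)\Gamma_e=G_\theta$. ∎

The searcher does this once at each node and makes no other use of the original pointer. For a fixed home, all the variables $Y_v$ and $Z_v$ are independent. We may regard them as drawn in advance, and we say that one is *read* when the strategy uses its value.

## 5 Probes

A *probe* of size $L$ at $x$ is a rule that reads the $Y_v$ in $B(x,2L)$ and names a node $y\in B(x,L)$. It may use the structure of that ball. It *fails* if

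$$H\notin B(x,2L)\quad\text{and}\quad b(y)>b(x)-L/4.$$

We work with two conditions, for constants $A\ge1$, $g>0$ and an integer $L_0\ge4$:

$$|B(x,r)|\le Ae^{gr}\quad\text{for all }x\text{ and }r\ge0, \tag{2}$$

$$\mathbb P_H(\text{the probe of size }L\text{ at }x\text{ fails})\le2Ae^{-8gL}\quad\text{for all }x,H\text{ and integers }L\ge L_0. \tag{3}$$

**Lemma 6.** *Suppose the Satnav has strength $\delta$, and (2) holds with $g=\delta^2/(5000\Lambda)$. Then there are probes satisfying (3) with $L_0=\lceil4\Lambda\rceil$.*

**Proof.** For an arc $e$ at a node $v$ of degree $k$, put

$$\xi(v,e)=\frac1k+\frac4{a_v}\Big(\mathbf 1[Y_v=e]-\frac1k\Big).$$

This has mean $\mathbf 1[e=\sigma_H(v)]$ and lies in an interval of length at most $4/\delta$.

For $y\in B(x,L)$, let the route from $x$ to $y$ leave the nodes $v_i$ by the arcs $e_i$. This route is determined by the ball. Give $y$ the score

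$$S(y)=\sum_i\lambda(e_i)\big(2\xi(v_i,e_i)-1\big).$$

The probe names a node of highest score, with ties broken in a fixed way.

Assume $H\notin B(x,2L)$. A correct arc lowers $b$ by its length, and any other arc raises $b$ by at most its length. Hence

$$\mathbb ES(y)\le b(x)-b(y).$$

Let $y^*$ be the last node of $B(x,L)$ on the route from $x$ to $H$. By Lemma 1 every arc on the route to $y^*$ is correct. So $\mathbb ES(y^*)=d(x,y^*)>L-\Lambda$.

The terms of $S(y)$ are independent, and the squares of their ranges sum to at most $64\Lambda L/\delta^2$. Hoeffding's inequality gives

$$\mathbb P\big(|S(y)-\mathbb ES(y)|\ge L/4\big)\le2e^{-\delta^2L/(512\Lambda)}\le2e^{-9gL}.$$

By (2), except with probability $2Ae^{-8gL}$, all scores are within $L/4$ of their means. In that case the named node $y$ satisfies

$$b(x)-b(y)\ge\mathbb ES(y)\ge\mathbb ES(y^*)-L/2\ge L/2-\Lambda\ge L/4.\qquad∎$$

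A probe can be carried out without a map. The searcher takes the nodes of $B(x,2L)$ in order of distance from $x$, as in Dijkstra's algorithm. He goes to each one, crosses each of its arcs and comes back, and returns to $x$. This exploration, together with one move of length at most $L$, takes time at most

$$Ae^{2gL}(5L+2\Delta\Lambda)\le Ce^{3gL},\qquad\text{where }C=7A\Delta\Lambda/g. \tag{4}$$

## 6 Drives and Calls

Assume (2) and (3). Let $M$ be the least integer, at least $L_0$, such that

$$8A^3\sum_{L\ge M}Le^{-gL}\le\frac14, \tag{5}$$

and put $n_L=\lceil e^{3gL}\rceil$. The journey is divided into turns. Each turn begins at a node called a *stop*, the first stop being $I$. There are two kinds of turn.

**A call at $x$.** The first $n_M$ calls at $x$ have size $M$, the next $n_{M+1}$ have size $M+1$, and so on. At the first call of size $L$ at $x$, the searcher carries out the probe of size $L$ and stores its answer. At every call of size $L$ at $x$, he moves by a shortest path to the stored node, which becomes the next stop.

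**A drive from $x$.** This needs a map. The searcher keeps a weight $w(u)$ for each node $u$, regarded as a possible home. Initially the $j$th node in order of distance from $I$ has weight $1/(j(j+1))$. In a drive he does the following.

1. He sets $w(x)=0$.
2. For each arc $e$ at $x$ he computes the fraction $\mu(e)$ of the total weight held by nodes $u$ with $\sigma_u(x)=e$. He selects an arc maximizing $\mu$.
3. He reads $Z_x$. For $u\ne x$ he multiplies $w(u)$ by $P^{c'}_{\sigma_u(x)}(Z_x)$, where $c'$ is the signal of $Z_x$.
4. He crosses the selected arc to the next stop.

We use two strategies.

- **Strategy 1** (no map): every turn is a call.
- **Strategy 2** (with a map): drive from $x$ if it has not been a stop before, and call otherwise.

The run ends when $H$ is a stop or lies in a ball being explored for a probe. In the latter case the last call reads nothing and makes no move. If the searcher passes $H$ at any other moment, we let the run continue, which only overestimates his time.

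Fix $H$ and an integer $m$. In this section we count only what happens during the first $m$ turns, so all the counts are bounded.

A drive is a *good* move if it takes the correct arc. The move made in a call is *good* if its probe did not fail. Other moves are *bad*. Give a bad drive the *charge* $\Lambda$, and a bad call of size $L$ the charge $L$. We write

- $J$ for the number of calls,
- $W$ for the number of bad drives,
- $F_c$ for the total charge of bad calls,
- $F=\Lambda W+F_c$ for the total charge, and
- $\tau$ for the time spent.

We first show that bad drives are rare.

**Lemma 7.** *Under Strategy 2 with a Satnav of strength $\delta$,*

$$\mathbb EW\le96\,\Delta^2\delta^{-2}\ln N.$$

**Proof.** Let $\Phi=\ln\big(\sum_uw(u)/w(H)\big)\ge0$. Initially $\Phi\le\ln(N(N+1))\le3\ln N$. Calls do not change $\Phi$, and step 1 of a drive does not increase it.

Consider a drive from $x$, with correct arc $\theta$. The variable $Z_x$ has not been read before, so given the past it has law $P^{c'}_\theta$. The expected decrease of $\Phi$ in step 3 is therefore the relative entropy of $P^{c'}_\theta$ with respect to $\sum_e\mu(e)P^{c'}_e$. These two laws have total variation distance $|c'|(1-\mu(\theta))$. By Pinsker's inequality the expected decrease is at least

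$$2c'^2(1-\mu(\theta))^2.$$

Whether the drive is bad is settled in step 2, before $Z_x$ is read. If it is bad, then $\mu(\theta)\le1/2$, and the expected decrease is at least $c'^2/2\ge\delta^2/(32\Delta^2)$. Summing over the turns gives the result. ∎

The next lemma holds on every sample path. Its main point is that a searcher can return to a stop only by undoing the progress he has made since leaving it. Under Strategy 2 this bounds the number of calls with no term in $D$.

**Lemma 8.** *Under Strategy 1,*

$$J\le2D+2F,\qquad \tau\le4D+5F+2Ce^{3gM}J.$$

*Under Strategy 2,*

$$J\le2F,\qquad \tau\le D+6F+2Ce^{3gM}J.$$

**Proof.** We begin with the probes. Assign the quantity $e^{3gM}$ for a probe of size $M$ to the first call at its node. For a probe of size $L>M$, divide $e^{3gL}$ equally among the $n_{L-1}$ calls of size $L-1$ at its node. Each of these receives at most $e^{3g}$. Hence

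$$\sum_{\text{probes started}}e^{3gL}\le(e^{3gM}+e^{3g})J\le2e^{3gM}J. \tag{6}$$

By (4), all the explorations, together with one move for each probe, take time at most $2Ce^{3gM}J$.

Now follow $b$ along the stops $x_0,x_1,\dots$. The length of a bad move is at most its charge, and the charge is at least $1$. So the number of bad moves, their total length, and the total rise of $b$ are each at most $F$.

A good move lowers $b$ by at least $1$. Its length is at most four times this drop, and equals the drop in the case of a drive. The drops of all good moves sum to at most $D+F$.

Under Strategy 1 there are therefore at most $D+2F$ moves, of total length at most $4(D+F)+F$. There is at most one call without a move, and $D\ge1$. This proves the first two inequalities.

For Strategy 2, call the move from $x_i$ *returning* if $x_j=x_i$ for some $j>i$. We claim that

$$\text{the drops of the good returning moves sum to at most }F. \tag{7}$$

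Fix a real number $z$. Moves from $\{b>z\}$ to $\{b\le z\}$ alternate with moves in the opposite direction. A returning move of the first kind must be followed later by one of the second kind. So the returning moves that cross $z$ downward are no more numerous than the moves that cross $z$ upward. Integrating over $z$ bounds the sum in (7) by the total rise, which proves the claim.

Every call is made at a node that was a stop before. The latest earlier move from that node is returning, and different calls give different moves. So $J$ is at most the number of returning moves. At most $F$ of these are bad, and by (7) at most $F$ are good. Thus $J\le2F$.

It remains to add up the lengths of the moves. Good drives contribute at most $D+F$, and bad moves at most $F$. Good returning calls contribute at most $4F$, by (7). Any other move is that of the last call at some node. There is at most one of these for each probe, so it has already been counted with the explorations. ∎

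Finally we bound the harm done by failed probes. The searcher chooses adaptively where to probe, so (3) cannot be applied directly to his choices. We apply it instead to every ball that he touches.

**Lemma 9.** *Under either strategy, $\mathbb EF_c\le\frac14\mathbb EJ$.*

**Proof.** Let $U$ be the set of nodes $v$ for which $Y_v$ is read. By (2) and (6),

$$|U|\le\sum_{\text{probes started}}Ae^{2gL}\le Ae^{-gM}\sum_{\text{probes started}}e^{3gL}\le2Ae^{2gM}J.$$

Let $\mathcal R(x,L)$ be the event that $U$ meets $B(x,2L)$. Until the first $Y_v$ in this ball is read, the run does not depend on any of them. So $\mathcal R(x,L)$ is determined by the $Y_v$ outside the ball and, under Strategy 2, by the $Z_v$. It is therefore independent of the event that the probe of size $L$ at $x$ fails, which depends only on the $Y_v$ inside.

Each node of $U$ lies in at most $Ae^{2gL}$ balls of radius $2L$. Hence

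$$\sum_x\mathbb P(\mathcal R(x,L))\le Ae^{2gL}\,\mathbb E|U|.$$

A bad call of size $L$ at $x$ requires both $\mathcal R(x,L)$ and the failure of that probe. There are at most $n_L\le2e^{3gL}$ such calls, each with charge $L$. Using (3),

$$
\begin{aligned}
\mathbb EF_c&\le\sum_{L\ge M}L\cdot2e^{3gL}\cdot2Ae^{-8gL}\cdot Ae^{2gL}\cdot2Ae^{2gM}\,\mathbb EJ\\
&\le8A^3\sum_{L\ge M}Le^{-gL}\;\mathbb EJ.
\end{aligned}
$$

Now apply (5). ∎

## 7 Time to Reach Home

A run that never ends takes infinite time, since it contains infinitely many drives or infinitely many explorations. So, by monotone convergence, any bound on $\mathbb E\tau$ that does not depend on $m$ is also a bound on $T(I,H)$.

**Lemma 10.** *If (2) and (3) hold, Strategy 1 has $T(I,H)\le(9+8Ce^{3gM})D$.*

**Proof.** Here $F=F_c$. Lemmas 8 and 9 give $\mathbb EF\le\frac12D+\frac12\mathbb EF$. So $\mathbb EF\le D$ and $\mathbb EJ\le4D$. Substitute these in the bound for $\tau$. ∎

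**Theorem 11 (Delay Theorem).** *In the model of Section 2, let the Satnav have strength $\delta$, and suppose*

$$|B(x,r)|\le A\exp\Big(\frac{\delta^2r}{5000\Lambda}\Big)\qquad\text{for all }x\text{ and }r\ge0.$$

*From every start $I$, a searcher with a map has a strategy such that, for every home $H\neq I$,*

$$T(I,H)\le D+K\ln N.$$

*A searcher without a map has a strategy with $T(I,H)\le KD$. The constant $K$ is bounded by a fixed polynomial in $A$, $\Delta$, $\Lambda$ and $1/\delta$.*

**Proof.** Put $g=\delta^2/(5000\Lambda)$ and use the probes of Lemma 6. Lemma 10 gives the statement without a map.

Under Strategy 2, Lemmas 8 and 9 give

$$\mathbb EF=\Lambda\,\mathbb EW+\mathbb EF_c\le\Lambda\,\mathbb EW+\tfrac14\mathbb EJ\le\Lambda\,\mathbb EW+\tfrac12\mathbb EF.$$

So $\mathbb EF\le2\Lambda\,\mathbb EW$. Lemmas 7 and 8 now yield

$$\mathbb E\tau\le D+(6+4Ce^{3gM})\,\mathbb EF\le D+192\,\Lambda\Delta^2\delta^{-2}(6+4Ce^{3gM})\ln N.$$

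It remains to bound $e^{gM}$. Since $L\le(2/g)e^{gL/2}$, the sum in (5) is at most $(2/g)(1+2/g)e^{-gM/2}$. The minimality of $M$ gives

$$e^{gM}\le\max\Big\{e^{gL_0},\ e^g\big(64A^3(1+2/g)/g\big)^2\Big\}.$$

As $g\le gL_0\le1$, both constants are polynomially bounded. ∎

For example, suppose $|B(x,r)|\le A_0(1+r)^\nu$ with $\nu\ge1$. The hypothesis then holds for every $\delta$, with $A=A_0(\nu/g)^\nu$. We obtain

$$T(I,H)\le D+O(\log(1+D)),$$

with a constant polynomial in $1/\delta$. This covers every network of our model drawn in the plane with nodes at least one unit apart and arcs no shorter than the straight lines between their ends, since then $|B(x,r)|\le(2r+1)^2$. Theorem 3 shows that the logarithm is needed even for a tree of linear growth.

We can now say exactly when an arbitrarily weak Satnav is asymptotically as good as a perfect one. Say that a family has *negligible delay* at signal $\delta$ if searchers with maps can achieve $T(I,H)\le D+f(D)$ throughout the family, for one nondecreasing function $f(D)=o(D)$.

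**Theorem 12 (Growth Theorem).** *Let $\mathcal F$ be a family of networks as in Section 2, with growth rate $h$, and give every branch node the signal $\delta\in(0,1]$.*

1. *The family has negligible delay at every $\delta$ if and only if $h=0$.*
2. *If $\delta^2>5000\Lambda h$, both bounds of Theorem 11 hold throughout $\mathcal F$ with one constant $K$.*
3. *Suppose $\mathcal F$ is closed under taking connected subnetworks and $\delta^2<h/(3\Delta)$. Then there is $c>0$ with the following property. For arbitrarily large $r$, some member has a start $I$ from which every strategy needs expected time at least $e^{cr}$ for some home within distance $r$.*

**Proof.** In part 2 the number $g=\delta^2/(5000\Lambda)$ exceeds $h$. So $V(r)\le Ae^{gr}$ for some $A$, and Theorem 11 applies.

For part 1, if $h=0$ then part 2 applies to every $\delta$, and we take $f(D)=K\ln V(D)=o(D)$. If $h>0$, choose $\delta^2\le h/(16\Delta)$. For arbitrarily large $r$, some ball $B(I,r)$ has at least $e^{hr/2}$ nodes. Theorem 4(1) gives a home in this ball with

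$$T(I,H)\ge\frac{hr}{8\Delta\delta^2}\ge2r.$$

This exceeds $r+f(r)$ for large $r$, so the delay is not negligible.

For part 3, note that $h\le\ln\Delta$, so $\delta<1/2$. Choose $h'$ with $3\Delta\delta^2<h'<h$. For arbitrarily large $r$, some ball $B(I,r)$ has at least $e^{h'r}$ nodes. A shortest path tree of this ball belongs to $\mathcal F$ and preserves distances from $I$. Apply Theorem 4(2) to this tree, and take any positive $c<h'-3\Delta\delta^2$. ∎

Thus, for fixed $\Delta$ and $\Lambda$, every family closed under taking connected subnetworks passes from exponential to linear time at a signal of order $\sqrt h$.

## 8 Networks With Many Cycles

The exponential bound of Theorem 12 was obtained by deleting arcs until a tree remained. Cycles can help the searcher, because different paths between the same two nodes give separate evidence about the same change in $b$. We make this precise in a variant of the model.

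Start with a graph $G$, whose nodes we call *junctions*. Form $Q$ by inserting a *midpoint* in every arc, each half having length $1$. The pointers at the midpoints are independent, with reliability $p\ne1/2$. If both arcs at a midpoint start shortest paths to $H$, its pointer is equally likely to show either. This is Alpern's convention for the even cycle, and in this section it replaces the fixed order. Pointers at the junctions, if there are any, are ignored. We regard each arc of $Q$ as a unit resistor.

**Theorem 13 (Resistance Theorem).** *Let $Q$ be such a network, with degrees at most $\Delta$, and suppose (2) holds. Suppose there are $\rho>0$ and $L_0\ge4$ such that, for all $x$ and all integers $L\ge L_0$, any two nodes of $B(x,L)$ have effective resistance at most $\rho L$ in the subnetwork induced by $B(x,2L)$. If*

$$(2p-1)^2\ge576\,\rho g,$$

*then a searcher without a map achieves $T(I,H)\le KD$, where $K$ depends only on $A$, $g$, $\Delta$ and $L_0$.*

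**Proof.** By Lemma 10 it suffices to construct probes satisfying (3). No splitting is needed: $Y_v$ is the pointer itself at a midpoint, and a constant at a junction.

Orient the arcs of $G$ arbitrarily. For the midpoint $v\ne H$ of an arc from $v^-$ to $v^+$, let $X_v=1$ if the pointer shows $v^+$, and $X_v=-1$ otherwise. Since $Q$ is bipartite, $b(v^-)-b(v^+)\in\{-2,0,2\}$. In all three cases

$$\mathbb EX_v=\frac{2p-1}{2}\big(b(v^-)-b(v^+)\big).$$

Fix $x$ and $L$ with $H\notin B(x,2L)$, and choose a junction $x'\in B(x,1)$. For each junction $y\in B(x,L)$, send a unit electrical current from $x'$ to $y$ within $B(x,2L)$. Let $i_y(v)$ be the signed current through the midpoint $v$. The probe names a junction maximizing

$$S(y)=\frac2{2p-1}\sum_vi_y(v)X_v.$$

Conservation of current gives $\mathbb ES(y)=b(x')-b(y)$. The energy of a unit current equals the effective resistance, so $2\sum_vi_y(v)^2\le\rho L$. The squared ranges of the terms of $S(y)$ therefore sum to at most $8\rho L/(2p-1)^2$. By Hoeffding's inequality,

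$$\mathbb P\big(|S(y)-\mathbb ES(y)|\ge L/4\big)\le2e^{-(2p-1)^2L/(64\rho)}\le2e^{-9gL}.$$

Except with probability $2Ae^{-8gL}$, all scores are within $L/4$ of their means. A shortest path from $x$ to $H$ contains a junction $y^*\in B(x,L)$ with $b(y^*)\le b(x)-L+1$. So the named node $y$ then has

$$b(y)\le b(y^*)+L/2\le b(x)-L/4.\qquad∎$$

A function on a graph is *harmonic* if its value at each node is the average of its values at the neighbors. It has *finite energy* if its squared differences across arcs have a finite sum.

**Corollary 14.** *Let $G$ be an infinite, connected, vertex-transitive graph of finite degree on which every harmonic function of finite energy is constant. Then on the midpoint network $Q$, for every $p\ne1/2$, a searcher without a map achieves $T(I,H)=O(D)$.*

**Proof.** A recurrent vertex-transitive graph has at most quadratic growth (Woess, 2000, Section 5). If $G$ is recurrent, we may therefore take $g$ arbitrarily small in Theorem 13, with $\rho=2$.

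Suppose $G$ is transient. Then every node has a unit flow to infinity with the same finite energy $R$. Subtracting two of these gives a unit flow of energy at most $4R$ between any two nodes.

We use the following standard fact (Lyons and Peres, 2016, Chapter 9). When all harmonic functions of finite energy are constant, free and wired currents agree. So the resistance between two nodes in an increasing sequence of finite subnetworks exhausting $G$ converges to the least energy of a unit flow between them in $G$.

Passing to $Q$ doubles resistances between junctions, and each midpoint is adjacent to a junction. The limiting resistances in $Q$ are thus at most $8R+2$.

Fix an integer $\ell\ge1$. Up to symmetry, there are finitely many pairs $u,v$ with $d(u,v)\le\ell$. So there is $r\ge\ell$ such that each such pair has resistance at most $8R+3$ within $B(u,r)$.

Let $L\ge r$. Two nodes of $B(x,L)$ are joined within that ball by a walk of length at most $2L$. Cut it into at most $3L/\ell$ pieces of length at most $\ell$. Resistance satisfies the triangle inequality and does not increase when arcs are added. So the two nodes have resistance at most $3(8R+3)L/\ell$ in $B(x,2L)$.

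Since $\ell$ is arbitrary, $\rho$ can be made arbitrarily small. Bounded degree gives (2) for some fixed $g$, so Theorem 13 applies. ∎

The hypothesis on harmonic functions holds for all amenable vertex-transitive graphs and for Cartesian products of two infinite vertex-transitive graphs (see Lyons and Peres, 2016, Chapters 9 and 10). In particular, it holds for the product of a regular tree with a line. With midpoint pointers, this network of exponential growth can be searched in linear time at every $p\ne1/2$. On a regular tree of degree at least three, with or without midpoints, Theorem 4(2) gives exponential time when all signals equal a small enough $\delta$.

## 9 Conclusion

A permanent error can hold up a driver without memory many times, and on the comb his delay is proportional to the length of the journey. We have shown that a searcher with memory and a map can avoid almost all of this. On networks of subexponential growth, with bounded degrees and lengths and a fixed order for ties, his delay is at most logarithmic in the number of nodes no farther away than home. This holds for a Satnav of any positive strength. The growth condition is necessary for negligible delay at all strengths, but in the midpoint model it is not necessary for linear time.

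Several questions remain. The constants in parts 2 and 3 of Theorem 12 are far apart, and we have not found the exact critical signal. Our proof of (1) uses the fixed order for ties and the searcher's knowledge of the signals, and it would be useful to remove either assumption. Finally, we have not characterized the individual networks on which every positive strength gives linear time. Regular tilings of the hyperbolic plane are a natural next case, since they have exponential growth and many cycles but fall outside Corollary 14.
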